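# How Small Can a Robust Model Be? Sharp Limits of Feature Design for Misspecified Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit instance is *robust* for a reward model if the weighted least-squares fit selects the optimal arm under every sampling distribution. Banerjee and Gopalan [2026] introduced this notion. For $K$ arms, they built a model of dimension $K-1$ for which every instance with gap above $\varepsilon$ is robust. We determine how far that construction can be improved.

Let the arm means be i.i.d. with a known density. A linear model with $d$ features makes at most a $(d+1)/K$ fraction of instances robust. A single rectified linear unit on $d\ge3$ explicit features makes all but $2e^{-d/(2e)}$ of them robust, however large $K$ is. Our main result is a matching lower bound. Among all models of pseudo-dimension $D$, the smallest non-robust fraction is $\exp(-(1+o(1))D/e)$ as $D\to\infty$ with $D=o(K)$. Among generalized linear models with a nondecreasing link, it is $\exp(-d/(2e)+O(\log d))$ for large $K$.

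No such saving is possible in the worst case. A model that is robust on every instance with gap above $\varepsilon$ must approximate arbitrary rewards on any $K-1$ arms. If it is semialgebraic, it must have dimension at least $K-1$.

## 1 INTRODUCTION

Value-based bandit algorithms fit a reward model by least squares and act on the fit. The model is rarely correct, and the weights in the fit depend on how the data were collected. Banerjee and Gopalan [2026] isolate the instances on which neither fact matters: those whose fit is maximized at the optimal arm for all weights. They prove that ε-greedy has sublinear regret in the interior of this *robust region*, for linear and nonlinear models alike.

They also show that the region can be made large by design (their Theorem 5.7). Their model consists of all vectors whose largest entry exceeds the second largest by exactly $\varepsilon$. Every instance with gap above $\varepsilon$ is robust for it. However, it has dimension $K-1$, only one less than a table of all the rewards. Their discussion leaves open how much robustness feature design can provide.

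This leads to a quantitative question: how large must a model be if most instances, or all well-separated instances, are to be robust? Table 1 gives the answer for i.i.d. arms. As an illustration, take $K=5000$ and $d=41$. No linear model makes more than 0.84% of instances robust, while one rectified unit makes more than 99.9% robust.

| Models | Smallest non-robust fraction | Range |
|---|---|---|
| Linear, $d$ features | at least $1-(d+1)/K$ | all $K$ |
| Nondecreasing link, $d\ge3$ features | $\exp(-d/(2e)+O(\log d))$ | $K\ge K_0(d)$ |
| Pseudo-dimension at most $D$, $D\ge2$ | $\exp(-D/e+O(\log D+D^2/K))$ | $K\ge4(D+6)$ |

Table 1: Arm means are i.i.d. with a density, and the model may depend on that density.

**Contribution and Organization of the Paper.** Section 2 fixes the definitions. Section 3 gives the construction, which needs only one quantile of the reward distribution. Section 4 proves the matching lower bound, with no smoothness, convexity or margin assumption on the model. Section 5.1 shows that the dimension $K-1$ in the earlier construction is optimal for its worst-case guarantee.

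The last two results concern robustness with a positive margin. Section 5.2 exhibits a prior with an unknown reward scale under which the gain from the rectifier is at most logarithmic. Section 5.3 bounds robust fractions by the values of the multiple-choice secretary problem. Proofs are in the appendices.

**Related Work.** Results on misspecified bandits are of two kinds. The negative ones show that a uniform approximation error can force linear regret [Ghosh et al., 2017, Lattimore et al., 2020]. The positive ones recover sublinear regret when the error is small relative to the gaps [Liu et al., 2023, Zhang et al., 2023] or when the instance is robust [Banerjee and Gopalan, 2026]. We optimize the model itself. To our knowledge, Theorem 5.7 of Banerjee and Gopalan is the only earlier result on this design problem, and no lower bound was known.

There is an analogous question in classification. Convex surrogates that are consistent for $K$ classes need dimension $K-1$ [Ramaswamy and Agarwal, 2016], and smaller dimensions give partial consistency [Nueve et al., 2024]. Those results vary the loss and rely on convexity. Here the loss is fixed and the model may be nonconvex.

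Our construction combines two known ideas. Polynomials of low degree can isolate any small set of points [Gale, 1963, Alon et al., 1985], and rectified low-rank models can represent sparse data [Saul, 2022]. A fixed threshold is a classical way to catch the maximum of a sample [Gilbert and Mosteller, 1966]. The lower bound is the main new argument.

**Illustrative Examples.** Two small examples contain the mechanisms behind our results.

*Example 1: A floor removes the dependence on the weights.* Take four arms and the model $f(i)=\max\{0.8,\ \theta_0+\theta_1i+\theta_2i^2\}$. Let $\boldsymbol\mu=(0.1,0.9,0.5,0)$. The polynomial $0.9-(i-2)^2$ gives the prediction $(0.8,0.9,0.8,0.8)$. No prediction of the model is closer to $\boldsymbol\mu$ on any arm. So this is the fit for all weights. It is wrong on three arms, but it selects the optimal one.

*Example 2: Two robust instances constrain the values.* Suppose $(0.3,0.5)$ and $(0.6,0.5)$ are both robust for some model, and let $f$ be a fit of the first. Then $f_1\le0.6$. Otherwise, add observations of arm 1 with reward exactly $f_1$. The vector $f$ remains a fit, while the mean of arm 1 rises through $0.6$. One fit would then serve two instances with different optimal arms.

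## 2 ROBUST FRACTIONS OF MODEL CLASSES

**Problem Setting and Notation.** There are $K\ge2$ arms with means $\boldsymbol\mu\in\mathbb R^K$. The *gap* of $\boldsymbol\mu$ is the difference between its two largest entries. A *model class* is any nonempty set $\mathcal F\subseteq\mathbb R^K$. For weights $\lambda\in(0,\infty)^K$, put
$$L_{\lambda,\boldsymbol\mu}(f)=\sum_i\lambda_i(f_i-\mu_i)^2 .$$
A *fit* of $\boldsymbol\mu$ is a minimizer of $L_{\lambda,\boldsymbol\mu}$ over $\mathcal F$ for some such $\lambda$. Normalizing $\lambda$ to a distribution changes nothing. Logarithms are natural unless marked.

The next definition is that of Banerjee and Gopalan [2026, Section 5.2], read as a condition on every minimizer.

**Definition 2.1** (*Robust Instance*). An instance $\boldsymbol\mu$ is robust for $\mathcal F$ if it has a unique optimal arm $k$, the minimum of $L_{\lambda,\boldsymbol\mu}$ is attained for every $\lambda\in(0,\infty)^K$, and every fit satisfies $f_k>f_i$ for all $i\ne k$. Its *margin* $\Delta_{\rm rob}(\boldsymbol\mu)\ge0$ is the infimum of $f_k-f_i$ over all fits and all $i\neq k$.

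**Definition 2.2** (*Robust Fraction*). Given a prior $\Pi$ on instances, $\beta(\mathcal F)$ is the largest probability of a Borel set of robust instances. We write $\alpha(\mathcal F)=1-\beta(\mathcal F)$. The fraction $\beta^+(\mathcal F)$ is defined in the same way from robust instances with positive margin.

**Definition 2.3** (*Pseudo-Dimension*). $\operatorname{Pdim}(\mathcal F)$ is the largest size of a set $A$ of arms that admits thresholds $(t_i)_{i\in A}$ for which every subset of $A$ equals $\{i\in A:f_i>t_i\}$ for some $f\in\mathcal F$.

Most of our results use the following prior.

**Assumption 2.4** (*I.I.D. Arms*). Under $\Pi$, the means $\mu_1,\dots,\mu_K$ are i.i.d. with a density.

For the uniform density, $\beta(\mathcal F)$ is the volume of the robust region inside $[0,1]^K$.

## 3 SMALL MODELS WITH LARGE ROBUST REGIONS

**Linear Models.** A linear model can fit $d$ arms exactly and predict zero on the others. For positive rewards, this makes a $d/K$ fraction of instances robust. No choice of features does much better.

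**Proposition 3.1.** *Under Assumption 2.4, every $\boldsymbol\Phi\in\mathbb R^{K\times d}$ satisfies $\beta(\operatorname{Range}\boldsymbol\Phi)\le(d+1)/K$.*

**Models with a Floor.** Let $\mathcal S_m(\tau)$ be the set of vectors in $[\tau,\infty)^K$ with at most $m$ entries above $\tau$.

**Theorem 3.2.** *Let the means be independent with continuous distributions, not necessarily identical. Let $1\le m<K$, and choose $\tau$ so that $\sum_i\mathbb P(\mu_i>\tau)=(m+1)/e$. Then every class with $\mathcal S_m(\tau)\subseteq\mathcal F\subseteq[\tau,\infty)^K$ satisfies*
$$\alpha(\mathcal F)\le2e^{-(m+1)/e}.$$

**Corollary 3.3.** *For such means and a suitable $\tau$, the following hold.*

(a) *For $1\le D<K$, the class $\mathcal S_D(\tau)$ has pseudo-dimension at most $D$ and $\alpha\le2e^{-(D+1)/e}$.*

(b) *For $3\le d\le K$ and $\varphi_i=(1,i,\dots,i^{d-1})$, the rectified model $f_\theta(i)=\max\{\tau,\varphi_i^\top\theta\}$ has $\alpha\le2e^{-\lceil d/2\rceil/e}$.*

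The robust instances found in the proof form an open set and have positive margin. Theorem 5.6 of Banerjee and Gopalan [2026] therefore gives $O(\sqrt T)$ regret for ε-greedy on each of them, under sub-Gaussian noise.

These instances are highly misspecified. For uniform means and $d\ll K$, the floor is close to $1$. The fit is wrong on all but fewer than $d/2$ arms, and its largest error is typically almost the whole reward range.

## 4 A MATCHING LOWER BOUND

The models above succeed because they can lift any small set of arms above a fixed level. Our main theorem says that every model with a small non-robust fraction must be able to lift at least half of these sets. Define
$$\psi(n,K)=n^{-7}\exp\Big(-\frac ne-\frac{n^2}K\Big).$$

**Theorem 4.1.** *Let Assumption 2.4 hold, let $m\ge2$, and let $K\ge4(m+5)$. Suppose $\alpha(\mathcal F)\le\psi(m+5,K)$. Then there is a level $t$ such that at least half of all $m$-element sets of arms have the form $\{i:f_i>t\}$ with $f\in\mathcal F$.*

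The proof starts from an instance with no high arm. It raises $m$ arms one at a time, each above the previous one and each with a much smaller weight. A new arm has too little weight to disturb the earlier predictions. Robustness still requires it to be predicted above all of them. The argument of Example 2 separates the first raised arm from the low arms by a fixed level, so all $m$ arms end up above that level.

This needs every intermediate instance to be robust, and these instances are atypical under $\Pi$. We choose the raised values so that each intermediate instance has density at most about $e^{m/e}$ with respect to $\Pi$. That choice gives the sharp exponent.

**Corollary 4.2.** *Let Assumption 2.4 hold.*

(a) *If $D\ge1$, $K\ge4(D+6)$ and $\operatorname{Pdim}(\mathcal F)\le D$, then $\alpha(\mathcal F)>\psi(D+6,K)$.*

(b) *For every $d\ge3$ there is a $K_0(d)$ such that the following holds for $K\ge K_0(d)$. Every model $f_\theta(i)=\sigma(\varphi_i^\top\theta)$, with arbitrary features $\varphi_i\in\mathbb R^d$ and an arbitrary nondecreasing link $\sigma$, has $\alpha>\psi(\lfloor d/2\rfloor+6,K)$.*

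Together with Corollary 3.3, this proves the last two rows of Table 1. Equivalently, the least pseudo-dimension that achieves a non-robust fraction of at most $\alpha$ is
$$(e+o(1))\log(1/\alpha)\qquad\text{as }\alpha\to0\text{ with }\log(1/\alpha)=o(K).$$

## 5 EXTENDING THE LOWER BOUND

### 5.1 Robustness on All Separated Instances

We now drop the prior and ask for the guarantee of Banerjee and Gopalan's Theorem 5.7. In this regime, correct decisions force accurate values.

**Theorem 5.1.** *Let $0<\varepsilon<1/4$, and suppose every $\boldsymbol\mu\in[0,1]^K$ with gap above $\varepsilon$ is robust for $\mathcal F$. Let $A$ be any set of $K-1$ arms. Then for all $x\in[0,1-4\varepsilon]^A$ and all weights $\lambda_i\ge0$,*
$$\inf_{f\in\mathcal F}\sum_{i\in A}\lambda_i(f_i-x_i)^2\le(4\varepsilon)^2\sum_{i\in A}\lambda_i .$$

**Corollary 5.2.**

(a) *Under the hypothesis of Theorem 5.1 with $\varepsilon\le1/40$, we have $\operatorname{Pdim}(\mathcal F)>(K-1)/6$.*

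(b) *Let $\varepsilon>0$, and suppose every $\boldsymbol\mu\in\mathbb R^K$ with gap above $\varepsilon$ is robust for a semialgebraic class $\mathcal F$. Then $\dim\mathcal F\ge K-1$.*

Thus the earlier construction has exactly the least possible dimension. Any polynomial model or ReLU network with the same guarantee needs at least $K-1$ parameters.

### 5.2 An Unknown Reward Scale

The floor in Section 3 is tuned to the location of the best rewards. To see whether such knowledge is needed, consider the following *random-scale prior*. The optimal arm is uniform on $[K]$, and its mean $M$ is uniform on $(0,1)$. Given these, the other means are i.i.d. uniform on $(0,M)$.

Let $N(\mathcal F)$ be the number of orderings of the arms, with ties allowed, that members of $\mathcal F$ induce.

**Theorem 5.3.** *Under the random-scale prior, every class satisfies*
$$\beta^+(\mathcal F)\le\frac{\log_2N(\mathcal F)+\log_2(K+1)}K .$$

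Suppose each prediction is a polynomial of bounded degree in $d$ parameters, possibly rectified. Then $N(\mathcal F)=K^{O(d)}$ by the standard count of sign patterns [Goldberg and Jerrum, 1995], so $\beta^+=O(d\log K/K)$. Up to the logarithm, such models do no better than ignoring all but $d$ arms.

### 5.3 Very Small Classes and the Secretary Problem

For small classes there is a more precise bound. A player watches a unit-rate Poisson process on $[0,c]$ and may accept at most $D$ arrivals, each when it occurs. Let $\pi_D$ be the supremum, over $c$ and over randomized strategies, of the probability of accepting the last arrival. The first values are $\pi_1=e^{-1}$ and $\pi_2=e^{-1}+e^{-3/2}$, as in the multiple-choice secretary problem [Gilbert and Mosteller, 1966, Bruss, 2000, Matsui and Ano, 2016].

**Theorem 5.4.** *Let Assumption 2.4 hold and fix $D\ge1$. If classes $\mathcal F_K\subseteq\mathbb R^K$ satisfy $N(\mathcal F_K)=o(K^{D+1})$, then*
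$$\limsup_{K\to\infty}\beta^+(\mathcal F_K)\le\pi_D .$$

**Corollary 5.5.** *Under Assumption 2.4, finite classes of size $o(K^2)$ have $\beta\le1/e+o(1)$. There are classes of size $K$ with $\beta\ge1/e$.*

## 6 DISCUSSION AND LIMITATIONS

The value of feature design depends on which instances must be covered. For i.i.d. arms with a known distribution, a model whose dimension does not grow with $K$ covers almost all of them, and we have found the optimal exponent. To cover all well-separated instances, the model must be nearly a full table.

First, our lower bounds concern robustness, which is a sufficient condition for sublinear regret. They use very uneven weights, as the definition permits. A particular algorithm may never generate those weights and may succeed on more instances.

Second, the construction reduces the size of the model but does not reduce exploration. With independent arms, a learner must still try each arm.

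Third, the bounds of Sections 3 and 4 differ by a polynomial factor in $D$, even for large $K$. We also do not know whether Theorems 5.3 and 5.4 hold with $\beta$ in place of $\beta^+$, or whether $\pi_D$ is attained for $D\ge2$.

## A Properties of Weighted Fits

The first lemma is a weighted form of a familiar fact: moving a point toward its nearest neighbor in a set does not change that neighbor.

**Lemma A.1.** *Let $\nu$ and $\nu'$ be robust instances that have different optimal arms and differ only at arm $j$. Let $f$ be a fit of $\nu$. If $\nu'_j>\nu_j$, then $f_j\le\nu'_j$. If $\nu'_j<\nu_j$, then $f_j\ge\nu'_j$.*

*Proof.* Let $f$ minimize $L_{\lambda,\nu}$. If the claim fails, $\nu'_j$ lies strictly between $\nu_j$ and $f_j$. So $\nu'_j=(\lambda_j\nu_j+wf_j)/(\lambda_j+w)$ for some $w>0$. With $\lambda'=\lambda+we_j$,
$$L_{\lambda',\nu'}(g)=L_{\lambda,\nu}(g)+w(g_j-f_j)^2+\text{const}.$$
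Both nonconstant terms are minimized at $g=f$. Thus $f$ is a fit of both instances, although their optimal arms differ. This contradicts robustness. □

For a nonempty set $A\subseteq[K]$, let $Q_A$ be the closure of $\{f_A:f\in\mathcal F\}$. For $x\in\mathbb R^A$ and positive weights $\lambda$ on $A$, a *partial fit* is a minimizer of $\sum_{i\in A}\lambda_i(p_i-x_i)^2$ over $p\in Q_A$. One always exists.

Call $x$ *regular* if its partial fit is unique for every positive rational $\lambda$. By Lemma E.1, applied to countably many Euclidean norms, almost every $x$ is regular. Hence, for almost every vector in $\mathbb R^K$, all its restrictions are regular. Weights of partial fits are taken to be rational below.

**Lemma A.2.** *Let $A\subseteq B$ and $x\in\mathbb R^B$, with $x_A$ regular. Let $p$ be the partial fit of $x_A$ for weights $\lambda$. Let $p^\eta$ be any partial fit of $x$ for weights $\lambda$ on $A$ and $\eta$ on $B\setminus A$. Then $p^\eta_A\to p$ as $\eta\to0$.*

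*Proof.* Write $L$ for the loss on $A$. For every $g\in\mathcal F$,
$$L(p^\eta_A)\le L(g_A)+\eta\sum_{i\in B\setminus A}(g_i-x_i)^2 .$$
Hence $\limsup L(p_A^\eta)\le L(p)$. The points $p_A^\eta\in Q_A$ are therefore bounded, and each limit point is a partial fit of $x_A$. By regularity it equals $p$. □

**Lemma A.3.** *Let $x\in\mathbb R^A$ be regular, with partial fit $p$ for some weights. Let $\nu$ be a robust instance with $\nu_A=x$.*

(i) *If the optimal arm $k$ of $\nu$ is in $A$, then $p_k\ge p_i+\Delta_{\rm rob}(\nu)\ge p_i$ for all $i\in A\setminus\{k\}$.*

(ii) *If $\nu'$ is as in Lemma A.1, with $j\in A$, then the conclusion of that lemma holds for $p_j$.*

*Proof.* A fit of $\nu$ also minimizes the loss over the closure of $\mathcal F$. By Lemma A.2 with $B=[K]$, the point $p$ is a limit of restrictions of fits of $\nu$. Both inequalities pass to the limit. □

## B Proofs for Section 3

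**Proof of Proposition 3.1.** We may replace $d$ by the rank of $\boldsymbol\Phi$ and assume $1\le d<K$, since the other cases are trivial. Fix a set $B$ of $d$ arms with independent features, and let $g=\boldsymbol\Phi\boldsymbol\Phi_B^{-1}\boldsymbol\mu_B$. As the weights outside $B$ tend to zero, the fits converge to $g$.

If $\boldsymbol\mu$ is robust, its optimal arm therefore maximizes $g$. It also shares its feature vector with no other arm. Since $\boldsymbol\mu_B$ has a density, distinct feature vectors almost surely have distinct values under $g$. So the optimal arm of a robust instance almost surely equals a fixed function $J(\boldsymbol\mu_B)$.

The optimal arm lies in $B$ with probability $d/K$. Given $\boldsymbol\mu_B$, the other arms are exchangeable. Thus the probability that the optimal arm lies outside $B$ and equals $J(\boldsymbol\mu_B)$ is at most $\frac{K-d}K\cdot\frac1{K-d}=\frac1K$. □

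**Proof of Theorem 3.2.** The floor $\tau$ exists by continuity. Let $Z$ count the means above $\tau$. Suppose that $1\le Z\le m$, that the means are distinct, and that none equals $\tau$. This defines an open set of instances.

The vector $(\max\{\mu_i,\tau\})_i$ then belongs to $\mathcal F$. It uniquely minimizes each term of the loss over $[\tau,\infty)$, so it is the unique fit for all weights. Its unique largest entry is at the optimal arm. Hence $\boldsymbol\mu$ is robust with positive margin.

Put $b=\mathbb EZ=(m+1)/e$. Independence gives $\mathbb P(Z=0)\le e^{-b}$ and
$$\mathbb P(Z\ge m+1)\le e^{-(m+1)}\,\mathbb Ee^Z\le e^{-eb+(e-1)b}=e^{-b}.\qquad\square$$

**Proof of Corollary 3.3.** (a) Suppose $A$ is shattered. The empty pattern forces $t_i\ge\tau$ on $A$. The full pattern then forces $|A|\le D$. Now apply Theorem 3.2.

(b) Let $m=\lceil d/2\rceil-1$, so that $2m\le d-1$. Take $v\in\mathcal S_m(\tau)$ and let $S=\{i:v_i>\tau\}$. Let $P$ be a polynomial of degree less than $m$ that interpolates $v$ on $S$. For large $C$, the polynomial
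$$P(i)-C\prod_{s\in S}(i-s)^2$$
equals $v_i$ on $S$ and is below $\tau$ on the other arms. Its degree is at most $d-1$. So the rectified class contains $\mathcal S_m(\tau)$, and Theorem 3.2 applies. □

## C Proofs for Section 4

Throughout, $n=m+5$.

### C.1 A chain of instances

Fix values $y_1<\dots<y_n$, a vector $z\in\mathbb R^K$ with all entries below $y_1$, and distinct arms $a,s_1,\dots,s_m$. Write $v[i\leftarrow y]$ for the vector $v$ with entry $i$ replaced by $y$. Define $n$ instances as follows.

| Instance | Optimal arm |
|---|---|
| $\nu^0=z[a\leftarrow y_1]$ | $a$ |
| $\nu^r=\nu^{r-1}[s_r\leftarrow y_{5+r}]$ for $1\le r\le m$ | $s_r$ |
| $\xi^1=\nu^0[s_2\leftarrow y_2]$ | $s_2$ |
| $\xi^2=\xi^1[a\leftarrow y_3]$ | $a$ |
| $\xi^3=\nu^1[s_2\leftarrow y_5]$ | $s_1$ |
| $\xi^4=\xi^3[s_1\leftarrow y_4]$ | $s_2$ |

**Lemma C.1.** *Suppose these $n$ instances are robust and all restrictions of $\nu^m$ are regular. Let $t=(y_3+y_4)/2$. Then some $f\in\mathcal F$ has $\{i:f_i>t\}=\{s_1,\dots,s_m\}$.*

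*Proof.* Put $A_0=[K]\setminus\{s_1,\dots,s_m\}$ and $A_r=A_{r-1}\cup\{s_r\}$. Let $x^r$ be the restriction of $\nu^m$ to $A_r$. It is also the restriction of $\nu^r$. We choose weights inductively so that the partial fit $p^r$ of $x^r$ satisfies
$$p^r_i<t\quad(i\in A_0),\qquad p^r_{s_l}>t\quad(1\le l\le r).\tag{1}$$

For $r=0$, use unit weights. Lemma A.3(i) applied to $\nu^0$ gives $p^0_i\le p^0_a$ on $A_0$. The instance $\xi^1$ also restricts to $x^0$. So Lemma A.3(ii) applied to $(\xi^1,\xi^2)$ gives $p^0_a\le y_3<t$.

For $r\ge1$, keep the earlier weights and give $s_r$ a small weight. By Lemma A.2, the strict inequalities already obtained persist. It remains to treat $s_r$.

If $r=1$, the instance $\xi^3$ restricts to $x^1$. Lemma A.3(ii) applied to $(\xi^3,\xi^4)$ gives $p^1_{s_1}\ge y_4>t$. If $r\ge2$, Lemma A.3(i) applied to $\nu^r$ gives $p^r_{s_r}\ge p^r_{s_1}>t$.

Finally, $p^m$ lies in the closure of $\mathcal F$. Any sufficiently close $f\in\mathcal F$ satisfies the strict inequalities (1). □

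### C.2 Proof of Theorem 4.1

**The random chain.** Let $q$ be the upper quantile function of the arm distribution. It is strictly decreasing on $(0,1)$, and $q(U)$ has the arm distribution when $U$ is uniform. We describe instances by coordinates $u\in(0,1)^K$ with $\mu_i=q(u_i)$. In these coordinates $\Pi$ is uniform.

Set
$$h=\frac1{e(K-n)},\qquad P_j=\{0<w_1<\dots<w_j:\ w_l<lh\text{ for all }l\}.$$
Note that $nh<1$. Draw the following independently:

- a uniform point $W$ of $P_n$, and put $y_l=q(W_{n+1-l})$;
- i.i.d. uniform variables $U_i\in(nh,1)$, and put $z_i=q(U_i)$;
- a uniform tuple $(a,s_1,\dots,s_m)$ of distinct arms.

**The volume of $P_j$.** Up to a null set, the increasing rearrangement of $w\in(0,\infty)^j$ lies in $P_j$ exactly when $(\lceil w_l/h\rceil)_l$ is a parking function. Lemma E.3 gives $\operatorname{vol}P_j=h^j(j+1)^{j-1}/j!$. Apply the bounds $e(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$ with $k=j+1$. This gives
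$$(eh)^j(j+1)^{-3/2}\le\operatorname{vol}P_j\le(eh)^j,\tag{2}$$
with the convention $\operatorname{vol}P_0=1$.

**The density of one instance.** Fix one of the $n$ instances. It uses a fixed set $J$ of the coordinates of $W$. By inspection of the table, the unused coordinates are $W_1,\dots,W_j$ for some $j\ge0$, together with $b\le4$ others. Let $r=|J|=n-j-b$.

The first $j$ coordinates range over a subset of $P_j$, and each of the other $b$ ranges over a subset of $(0,nh)$. By (2), the density of $W_J$ is therefore at most
$$\frac{\operatorname{vol}P_j\,(nh)^b}{\operatorname{vol}P_n}\le(eh)^{-r}(n/e)^4(n+1)^{3/2}.$$

These $r$ values are placed on a uniform ordered tuple of arms, and there are at least $(K-n)^r$ such tuples. The tuple is determined by the instance: it lists, in order, the coordinates below $nh$. The other coordinates are independent and uniform on $(nh,1)$. Since $eh(K-n)=1$, the density of the instance with respect to $\Pi$ is at most
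$$(n/e)^4(n+1)^{3/2}(1-nh)^{-K}.$$
Because $n/K\le1/4$,
$$-K\log(1-nh)\le\frac{Knh}{1-nh}=\frac{n/e}{1-(1+1/e)n/K}\le\frac ne+\frac{n^2}K .$$
Also $(n+1)^{3/2}\le n^2$. The density is thus at most $e^{-4}/(n\,\psi(n,K))$.

**Conclusion.** Take a Borel set of robust instances whose complement has probability $\alpha(\mathcal F)\le\psi(n,K)$. By a union bound, all $n$ instances lie in it with probability at least $1-e^{-4}>1/2$. The law of $\nu^m$ has a density, so its restrictions are almost surely regular.

Fix $W$ and $z$ for which both properties hold with conditional probability at least $1/2$ over the tuple of arms. The level $t$ depends only on $W$, and $\{s_1,\dots,s_m\}$ is a uniform $m$-element set. Lemma C.1 completes the proof. □

### C.3 Proof of Corollary 4.2

(a) Let $m=D+1$. For any $t$, the family of sets $\{i:f_i>t\}$ has VC dimension at most $D$. For $1\le j\le m$ we have $\binom K{j-1}/\binom Kj=j/(K-j+1)<1/3$. By Lemma E.2, the family has at most $\sum_{j<m}\binom Kj<\frac12\binom Km$ members. So the conclusion of Theorem 4.1 fails, and $\alpha(\mathcal F)>\psi(m+5,K)$.

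(b) Let $m=\lfloor d/2\rfloor+1$. Since $\sigma$ is nondecreasing, any $m$-element set $\{i:\sigma(\varphi_i^\top\theta)>t\}$ is strictly separated from the other feature vectors by a hyperplane. By Lemma E.4 there are $O_d(K^{m-1})$ such sets. This is less than $\frac12\binom Km$ for large $K$, so the conclusion of Theorem 4.1 fails again. □

## D Proofs for Section 5

**Proof of Theorem 5.1.** Relabel the arms so that $A=[K-1]$ and $x_1\le\dots\le x_{K-1}$. The infimum is monotone in $\lambda$ and continuous in $x$. We may therefore assume that $\lambda$ is positive and rational and that $0<x_i<1-4\varepsilon$.

By Fubini's theorem, we may also assume two regularity properties. Every initial segment of $x$ is regular, and for each $r$ the vector $(x_1,\dots,x_{r-1},y)$ is regular for almost every $y$.

Fix $\gamma>\varepsilon$ with $x_{K-1}+4\gamma<1$. Put $V_0=0$ and
$$V_r=\min_{p\in Q_{[r]}}\sum_{i\le r}\lambda_i(p_i-x_i)^2 .$$
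We claim that $V_r\le V_{r-1}+16\gamma^2\lambda_r$ for $r\le K-1$. Summing and letting $\gamma\downarrow\varepsilon$ then proves the theorem.

Choose $g\in(\varepsilon,\gamma)$ so that $x'=(x_1,\dots,x_{r-1},x_r+2g)$ is regular. Define
$$\nu(j,l)=(x_1,\dots,x_{r-1},\ x_r+jg,\ 0,\dots,0,\ x_r+lg)\in\mathbb R^K .$$
The four instances $\nu(2,1)$, $\nu(0,1)$, $\nu(2,3)$ and $\nu(4,3)$ lie in $[0,1]^K$ and have gap $g$, so they are robust. Their optimal arms are $r$, $K$, $K$ and $r$, respectively.

Both $\nu(2,1)$ and $\nu(2,3)$ restrict to $x'$. Apply Lemma A.3(ii) to the first two instances and then to the last two. For all weights, the partial fit $p$ of $x'$ satisfies
$$x_r\le p_r\le x_r+4g .$$
Use the weights $(\lambda_1,\dots,\lambda_{r-1},\eta)$ and let $\eta\to0$. By Lemma A.2, the loss of $p$ on the first $r-1$ arms tends to $V_{r-1}$. (For $r=1$ it is zero.) Since $p\in Q_{[r]}$, the claim follows. □

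**Proof of Corollary 5.2.** (a) Let $n=K-1$ and $b=1-4\varepsilon\ge0.9$. Apply Theorem 5.1 with unit weights to each $x\in\{0,b\}^n$. The infimum is at most $n/100$, and each prediction on the wrong side of $b/2$ costs at least $0.2025$. So some $f$ is on the wrong side on at most $n/20$ arms.

Hamming balls of radius $n/20$ around the patterns $(\mathbb 1\{f_i>b/2\})_{i\le n}$ thus cover $\{0,1\}^n$. With $H$ the binary entropy, there are at least $2^{n(1-H(1/20))}>2^{0.71n}$ patterns. If the pseudo-dimension were at most $n/6$, Lemma E.2 would allow at most $2^{nH(1/6)}<2^{0.66n}$.

(b) Robustness is preserved when rewards and predictions undergo a common increasing affine map. So Theorem 5.1 applies to arbitrarily large cubes. Every point of $\mathbb R^{K-1}$ is then within distance $4\varepsilon\sqrt{K-1}$ of the projection of $\mathcal F$.

If $\dim\mathcal F<K-1$, this projection lies in the zero set of a nonzero polynomial $P$ [Bochnak et al., 1998, Section 2.8]. Choose $v$ at which the top-degree part of $P$ is nonzero. As $t\to\infty$, the ratio $P(tv+u)/t^{\deg P}$ tends to a nonzero limit, uniformly for bounded $u$. So the zero set misses arbitrarily large balls, a contradiction. □

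The remaining proofs share one lemma.

**Lemma D.1.** *Let all restrictions of $\boldsymbol\mu$ be regular, and let $s_1,\dots,s_n$ be distinct arms. Put $A_r=[K]\setminus\{s_{r+1},\dots,s_n\}$. Suppose that for each $r$ in a set $R\subseteq[n]$ there is a robust instance with positive margin that has optimal arm $s_r$ and agrees with $\boldsymbol\mu$ on $A_r$. Then some $f\in\mathcal F$ satisfies $f_{s_r}>f_i$ for all $r\in R$ and $i\in A_{r-1}$.*

*Proof.* Choose weights on $A_0,A_1,\dots$ in turn, starting from $A_1$ if $A_0$ is empty. At a step $r\in R$, Lemma A.3(i) gives the required strict inequalities for the partial fit. By Lemma A.2, they persist if each later weight is small enough. The final partial fit lies in the closure of $\mathcal F$, so a nearby $f\in\mathcal F$ works. □

When $f_{s_r}>f_i$ for all $i\in A_{r-1}$, we say that $f$ has a *record* at $r$. Records depend only on the ordering that $f$ induces, and they remain records when its ties are broken.

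**Proof of Theorem 5.3.** Let $G$ be a Borel set of robust instances with positive margin. Draw $\boldsymbol\mu$ uniformly from $(0,1)^K$, and list the arms $s_1,\dots,s_K$ in increasing order of mean. Obtain $\nu^r$ by redrawing the means of $s_{r+1},\dots,s_K$ independently and uniformly from $(0,\mu_{s_r})$.

For uniform $r$, the instance $\nu^r$ follows the random-scale prior. Indeed, $s_r$ is then a uniform arm with a uniform mean, and every other mean is kept if it is smaller and redrawn otherwise. So $R=\{r:\nu^r\in G\}$ has $\mathbb E|R|=K\,\Pi(G)$.

By Lemma D.1, one of the $N(\mathcal F)$ orderings has at least $|R|$ records. The list of arms is a uniform permutation. For any fixed ordering, Lemma E.5 gives
$$\mathbb E\,2^{\#\text{records}}\le\prod_{r=1}^K(1+1/r)=K+1 .$$
By Jensen's inequality, $2^{K\Pi(G)}\le\mathbb E\,2^{|R|}\le N(\mathcal F)(K+1)$. □

**Proof of Theorem 5.4.** Let $G$ be a Borel set that attains $\beta^+(\mathcal F_K)$, and fix $c>0$. Use the quantile coordinates of Appendix C.2. Start with i.i.d. uniform coordinates in $(c/K,1)$. Let $T_1<\dots<T_Z$ be the Poisson arrivals in $[0,c]$. We ignore the event $Z>K$, which has probability $o(1)$.

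At time $T_r$, choose a new uniform arm $s_r$ and set its coordinate to $(c-T_r)/K$. Call the resulting instance $\nu^r$. Its optimal arm is $s_r$. Accept the arrival if $\nu^r\in G$ and fewer than $D$ arrivals have been accepted. This is a valid online strategy.

The law of $\nu^Z$ differs from $\Pi$ only in the number of coordinates below $c/K$, which is Poisson instead of binomial. Thus $Z\ge1$ and $\nu^Z\in G$ with probability at least $\Pi(G)-e^{-c}-o(1)$.

Let $R=\{r\ge1:\nu^r\in G\}$. If $|R|>D$, Lemma D.1 with $\boldsymbol\mu=\nu^Z$ gives an ordering with $D+1$ records. For fixed $n$, Lemma E.5 therefore yields
$$\mathbb P(|R|>D\mid Z=n)\le N(\mathcal F_K)\binom n{D+1}(K-n)^{-(D+1)}\to0 .$$
The law of $Z$ does not depend on $K$, so $\mathbb P(|R|>D)\to0$.

The strategy thus accepts the last arrival with probability at least $\beta^+(\mathcal F_K)-e^{-c}-o(1)$. This is at most $\pi_D$. Let $K\to\infty$ and then $c\to\infty$. □

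**Proof of Corollary 5.5.** For a finite class, every robust instance has positive margin and $N(\mathcal F)\le|\mathcal F|$. The upper bound is Theorem 5.4 with $D=1$.

For the lower bound, choose $\tau$ with $\mathbb P(\mu_1>\tau)=1/K$. Let $f^k$ equal $\tau+1$ at arm $k$ and $\tau-1$ elsewhere. Suppose $\mu_k>\tau$ and all other means are below $\tau$. Then $f^k$ takes the closer of the two values on every arm, so it is the unique fit in $\{f^1,\dots,f^K\}$. This happens for some $k$ with probability $(1-1/K)^{K-1}\ge1/e$. □

## E Technical Lemmas

**Lemma E.1** (Erdős [1945]). *For a nonempty closed subset of a Euclidean space, Lebesgue-almost every point has a unique nearest point in the set.*

**Lemma E.2** (Sauer [1972]). *A family of subsets of $[K]$ with VC dimension at most $D$ has at most $\sum_{j\le D}\binom Kj$ members.*

**Lemma E.3** (Konheim and Weiss [1966]). *There are $(j+1)^{j-1}$ parking functions of length $j$. These are the sequences of $j$ positive integers whose $l$-th smallest entry is at most $l$ for every $l$.*

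**Lemma E.4** (Clarkson and Shor [1989]). *Fix $d\ge2$ and $m$. Among any $K$ points of $\mathbb R^d$, at most $O_{d,m}(K^{\lfloor d/2\rfloor})$ subsets of size at most $m$ are strictly separated from the other points by a hyperplane.*

General position is not needed in Lemma E.4, because a small perturbation preserves all strict separations.

**Lemma E.5** (Rényi [1962]). *List a totally ordered finite set in uniformly random order. The events that the $r$-th element exceeds all earlier ones are independent, with probabilities $1/r$.*
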